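# Exact rates and step-size limits of backward inertia for unconstrained symmetric affine systems, with a local extension to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabeen, Macías, Macías-Díaz and Ullah proposed a projection method for systems of variational inequalities whose inertial point is a convex combination of the last two iterates. We determine what this backward inertial term can achieve when its weights vary freely, the steps are fixed and no relaxation is used. For unconstrained systems with self-adjoint affine operators, which need not commute, we compute the optimal worst-case convergence factor whenever the spectral bounds keep the real spectrum of the iteration below $1$. For one such operator with spectrum in $[r,\eta]$, $0<r<\eta$, the step $9/(\eta+8r)$ is optimal, and the speed-up over the best non-inertial method tends to $3\sqrt3/2$ as $r/\eta\to0$. Convergence can be secured for all $r>0$ exactly when the step is smaller than $9/\eta$, whereas the known limit for constant weights is $4/\eta$. We also find the step limit for systems and for every memory length. Under differentiability and symmetry assumptions, the convergence results extend locally to nonlinear constrained problems.

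2020 *Mathematics Subject Classification.* 47J20, 65K15, 65F10, 41A10.

*Key words and phrases.* Inertial method, system of variational inequalities, optimal convergence factor, incomplete polynomials, harmonic measure.

## 1. Introduction

Systems of variational inequalities are commonly solved by alternating two projection steps [5, 18]. Jabeen, Macías, Macías-Díaz and Ullah [7] added to this scheme the inertial point
$$\omega_n=(1-\Theta_n)y_n+\Theta_ny_{n-1},\qquad \Theta_n\in[0,1].$$
Classical momentum [13, 14] continues the last displacement, but this point retreats along it. We therefore speak of *backward inertia*. The proof in [7] treats the term as a summable error, so it shows no benefit from it. The experiment in [7], which uses affine operators with symmetric matrices, suggests that the term damps oscillations and speeds up convergence. This raises a question. With the best possible sequence $\Theta_n$, how fast is the method, and how large may its steps be?

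Negative inertial parameters have been used in nonconvex optimization [9, 10] and in saddle point problems [17]. For linear iterations with real spectrum, optimal constant or alternated inertial parameters are studied in [1, 6]. The sharpest stabilization result that we know comes from delayed feedback control. Dmitrishin, Khamitova, Korenovskyi and Stokolos [3] considered constant real weights on the last $m$ iterates. They proved that the supremum of the numbers $s$ for which all multipliers in $(-s,0)$ can be stabilized is $\cot^2\frac{\pi}{2m+2}$. For a step $\rho$ and self-adjoint operators with spectrum in $(0,\eta]$, this limits $\rho\eta$ to $\csc^2\frac{\pi}{2m+2}$, which is $4$ for $m=2$. Variable weights chosen by least squares give Anderson acceleration; see [2, 4].

We optimize over all sequences of weights. Our global results concern unconstrained systems with self-adjoint affine operators, fixed steps and no relaxation.

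- Theorem 1 gives the exact worst-case factor for given steps, provided that the possible real multipliers form a nondegenerate interval below $1$. Its lower bound holds on one problem for all weight sequences, so it covers adaptive rules.
- Theorem 2 optimizes the step for one operator with condition number $1/k$. The best factor is $1-3\sqrt3\,k+O(k^2)$. Thus backward inertia accelerates by a constant factor, and cannot reach the order $\sqrt k$ given by extrapolation.
- Theorem 3 replaces the limit $4$ by the sharp limit $9$. For memory $m$, it replaces a limit asymptotic to about $0.405\,m^2$ by a sharp limit asymptotic to about $2.277\,m^2$. Convex weights work below these limits, and no real weights work for all problems at or above them.

Theorem 4 is a local extension to constrained nonlinear problems with symmetric derivatives.

Our main tool is the theory of incomplete polynomials, due to Lorentz [11], Kemperman and Lorentz [8], and Saff and Varga [16]; see also [12, 15]. The extremal function $V$ below, the constant $1/8$ and the growth estimate behind Lemma 6(i) belong to that theory. De Sterck, He and Krzysik [2] observed that error polynomials of finite-memory methods vanish to high order at the origin. Alternating plain and inertial steps appears in [6]. To our knowledge, the new points are the realization of the extremal behaviour by convex weights, the matching lower bound for such weights, and the resulting exact rates and limits.

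## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $\Pi_C$. Let $T_1,T_2:H\to H$ and $\rho_1,\rho_2>0$. We seek $x^*,y^*\in C$ such that
$$\begin{cases}\langle\rho_1T_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,& x\in C,\\ \langle\rho_2T_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,& x\in C.\end{cases}\tag{1}$$
This is the system of [7] with a fixed set and with the identity as auxiliary mapping. The operators in [7] have two arguments, but the Lipschitz estimate used in [7, (16)] makes them independent of the second.

Put $S_i=\Pi_C(I-\rho_iT_i)$ and $S=S_2S_1$. Then (1) is equivalent to $y^*=Sy^*$ and $x^*=S_1y^*$. We single out two special cases.

**I.** If $T_2=0$, then $x^*=y^*$ and (1) is the classical variational inequality for $T_1$. Its solutions do not depend on $\rho_1$.

**II.** If $C=H$ and $T_ix=A_ix-b_i$ with $A_i$ bounded and self-adjoint, we call (1) a *symmetric affine system*. Then $S$ is affine, with linear part
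$$M=(I-\rho_2A_2)(I-\rho_1A_1).$$

**Definition 1.** Fix $\rho_i>0$ and $0\le r_i\le\eta_i$. The class $\mathcal A$ consists of the symmetric affine systems, in arbitrary real Hilbert spaces, with $r_iI\le A_i\le\eta_iI$. Define $s$, $u$ and $K$ by
$$[-s,u]=\{(1-\rho_1a_1)(1-\rho_2a_2):a_i\in[r_i,\eta_i]\},\qquad K=[-s,u]\cup\{z\in\mathbb C:|z|\le u\}.$$

Spectra are taken in the complexification, and $\|p\|_E=\max_E|p|$. The first lemma shows that $\operatorname{sp}(M)\subset K$.

**Lemma 1.** *Let $X,Y$ be self-adjoint, with spectra in $[x_-,x_+]$ and $[y_-,y_+]$. Let $[-s,u]$ be the product of these intervals. Then $\operatorname{sp}(YX)\subset[-s,u]\cup\{|z|\le u\}$.*

*Proof.* If $0\in\operatorname{sp}(YX)$, then one factor is not invertible, so $0\in[-s,u]$.

Suppose that one interval does not contain $0$ in its interior. Exchanging the factors or changing both signs preserves the nonzero spectrum, so we may assume $y_-\ge0$. The nonzero spectrum is then that of $Y^{1/2}XY^{1/2}$, whose numerical range lies in $[-s,u]$.

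Now let $x_-<0<x_+$ and $y_-<0<y_+$. The asserted set has connected complement, so it suffices to treat a boundary point $\lambda$ of the spectrum. There are unit vectors $e_j$ with $YXe_j-\lambda e_j\to0$. We may assume that $\langle Xe_j,e_j\rangle\to\gamma\in[x_-,x_+]$ and $\|Xe_j\|^2\to W$. Then $\lambda\gamma=\lim\langle YXe_j,Xe_j\rangle$ is real. The inequality $(X-x_-)(x_+-X)\ge0$ and its analogue for $Y$ give
$$W\le(x_-+x_+)\gamma-x_-x_+,\qquad |\lambda|^2\le(y_-+y_+)\lambda\gamma-y_-y_+W.$$
Hence
$$|\lambda|^2\le(y_-+y_+)\lambda\gamma-y_-y_+\big((x_-+x_+)\gamma-x_-x_+\big).\tag{2}$$
If $\lambda\notin\mathbb R$, then $\gamma=0$ and $|\lambda|^2\le(x_-y_-)(x_+y_+)\le u^2$. If $\lambda\in\mathbb R$, the right side of (2) is affine in $\gamma$, so (2) also holds with $\gamma$ replaced by some $x\in\{x_-,x_+\}$. It then reads $(\lambda-xy_-)(\lambda-xy_+)\le0$, and $\lambda\in[-s,u]$. □

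We next recall some potential theory. For $s>0$ and $0<\tau\le\sigma<1$, put
$$J=[-s,-\sigma^2s],\qquad v(z)=\sqrt{\frac{z+\sigma^2s}{z+s}}.$$
The function $v$ maps $\widehat{\mathbb C}\setminus J$ conformally onto the right half-plane. It increases on $[0,\infty]$ from $\sigma$ to $1$. The Green function of $\widehat{\mathbb C}\setminus J$ is
$$g(z,w)=\log\left|\frac{v(z)+\overline{v(w)}}{v(z)-v(w)}\right|\ge0,$$
extended by zero when an argument lies in $J$. For $a\in[0,\infty]$, the harmonic measure $\mu_a$ on $J$ is the image of the probability measure
$$\frac2\pi\,\frac{v(a)\,d\xi}{v(a)^2+\xi^2}\quad(\xi>0)\qquad\text{under}\qquad \xi\mapsto-t(\xi),\quad t(\xi)=s\,\frac{\sigma^2+\xi^2}{1+\xi^2}.\tag{3}$$

**Lemma 2** (classical; see [15, Chapters I and II])**.** *For $a\in[0,\infty)$ and $z\in\mathbb C\setminus\{a\}$,*
$$\int\log|\lambda-z|\,d\mu_a(\lambda)=\log|a-z|+g(a,z)-g(a,\infty).$$
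*Moreover, $\int\log|\lambda-z|\,d\mu_\infty(\lambda)-g(z,\infty)$ is constant on $\mathbb C$.*

If a polynomial $p$ has degree $d$ and zeros $z_1,\dots,z_d$, and $p(a)\ne0$, summation gives the Poisson–Jensen formula
$$\log|p(a)|=\int\log|p|\,d\mu_a+d\,g(a,\infty)-\sum_jg(a,z_j).\tag{4}$$

Define $V(z)=g(z,\infty)-\tau g(z,0)$. The function $e^V$ is continuous on $\mathbb C$, and
$$V(a)=2\operatorname{artanh}v(a)-2\tau\operatorname{artanh}\frac{\sigma}{v(a)},\qquad a>0.\tag{5}$$

**Lemma 3.** *The following statements hold.*

**i.** *The measure $\nu=(\mu_\infty-\tau\mu_0)/(1-\tau)$ is a probability measure, and*
$$V(z)-V(1)=\tau\log|z|+(1-\tau)\int\log\left|\frac{z-\lambda}{1-\lambda}\right|d\nu(\lambda).\tag{6}$$

**ii.** *$V$ vanishes on $J$ and is strictly increasing on $(0,\infty)$. Also, $V(z)<V(|z|)$ for $z\notin[0,\infty)$.*

**iii.** *If $\sigma=\tau$, then $V\le0$ on $[-s,0]$. If $\sigma=\tau=1/2$, then $V(s/8)=0$.*

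**iv.** *If $s/8<u<s$, exactly one choice $\sigma=\tau\in(1/2,1)$ gives $V(u)=0$.*

*Proof.* In the variable $\xi$, the density of $\nu$ has the sign of $\sigma(\sigma-\tau)+(1-\tau\sigma)\xi^2$, which is positive. Formula (6) follows from Lemma 2. Since $J\subset(-\infty,0)$, it implies (ii).

Let $\sigma=\tau$. On $(-\tau^2s,0)$ we have $0<v<\tau$, and $V=2\operatorname{artanh}v-2\tau\operatorname{artanh}(v/\tau)\le0$ by convexity. For $\tau=1/2$ we have $v(s/8)=1/\sqrt3$, and both terms of the difference (5) equal $\log(2+\sqrt3)$. This proves (iii).

For (iv), put $w=v(u)$, so that
$$1-w^2=\frac{s(1-\tau^2)}{u+s},\qquad w^2-\tau^2=\frac{u(1-\tau^2)}{u+s}.$$
Differentiating (5) along $\sigma=\tau$ gives $\frac{d}{d\tau}V(u)=-2\operatorname{artanh}(\tau/w)<0$. At $\tau=1/2$ we have $V(u)>V(s/8)=0$. As $\tau\to1$,
$$e^{V(u)}=\frac{(1+w)^2}{1-w^2}\left(\frac{w^2-\tau^2}{(w+\tau)^2}\right)^{\tau}\longrightarrow\frac us<1.\qquad\square$$

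## 3. Iterative methods

The following method is Algorithm 2 of [7], applied to (1).

**Algorithm 1.** Given $y_{-1}=y_0$ and $\Theta_n\in[0,1]$, compute
$$\omega_n=(1-\Theta_n)y_n+\Theta_ny_{n-1},\qquad x_{n+1}=S_1\omega_n,\qquad y_{n+1}=S_2x_{n+1},\qquad n\ge0.$$

The general scheme of [7] also has relaxation parameters $\alpha_n$. For $C=H$, $T_2=0$ and $\Theta_n=0$, they replace the step by $\alpha_n\rho_1$, and variable steps alone already accelerate [19]. We take $\alpha_n=1$ to isolate the effect of inertia.

Allowing a longer memory gives the next method.

**Algorithm 2.** Let $m\ge2$. Given $y_{1-m}=\dots=y_0$ and real weights with $\sum_{j=0}^{m-1}\Theta_{n,j}=1$, compute
$$\omega_n=\sum_{j=0}^{m-1}\Theta_{n,j}\,y_{n-j},\qquad x_{n+1}=S_1\omega_n,\qquad y_{n+1}=S_2x_{n+1}.$$

The weights are called *convex* if they are nonnegative. Algorithm 2 includes Nesterov-type extrapolation, and Anderson acceleration of $S$ with window $m-1$.

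**Lemma 4.** *For a symmetric affine system with a solution, Algorithm 2 gives $y_n-y^*=p_n(M)(y_0-y^*)$. The polynomial $p_n$ depends only on the weights, has degree at most $n$, satisfies $p_n(1)=1$, and vanishes to order at least $\lceil n/m\rceil$ at $0$. For Algorithm 1, its coefficients are nonnegative and all its zeros lie in $(-\infty,0]$.*

*Proof.* We have $p_n=1$ for $1-m\le n\le0$, and $p_{n+1}(\lambda)=\lambda\sum_j\Theta_{n,j}p_{n-j}(\lambda)$. All claims except the location of the zeros follow by induction; compare [2, Proposition 2.3].

For the zeros we use the usual argument for Stieltjes continued fractions. Write $\lambda\notin(-\infty,0]$ as $\zeta^2$ with $\operatorname{Re}\zeta>0$. The ratios $R_n=p_n(\lambda)/(\zeta p_{n-1}(\lambda))$ satisfy
$$R_0=1/\zeta,\qquad R_{n+1}=(1-\Theta_n)\zeta+\Theta_n/R_n.$$
By induction they are well defined and have positive real part. Hence $p_n(\lambda)\ne0$. □

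We now construct the weights that will prove optimal. By (3), the distribution function of $\nu$ in the variable $\xi$ is
$$F(\xi)=\frac{2}{\pi(1-\tau)}\Big(\arctan\xi-\tau\arctan\frac\xi\sigma\Big).$$

**Algorithm 3.** Fix $s>0$ and $0<\tau\le\sigma<1$. For $j\ge1$, let $t_j=t(\xi_j)$, where $F(\xi_j)$ is the fractional part of $j\sqrt2$. Call $n\ge0$ *plain* if $\lceil(n+1)\tau\rceil>\lceil n\tau\rceil$. Given $y_0$, put
$$\omega_n=\begin{cases}y_n,& n\text{ plain},\\[2pt] \dfrac{y_n+t_j\omega_{n-1}}{1+t_j},& n\text{ the }j\text{-th non-plain index},\end{cases}$$
and compute $x_{n+1}=S_1\omega_n$, $y_{n+1}=S_2x_{n+1}$.

The index $0$ is plain. If $\tau\ge1/m$, any $m$ consecutive indices include a plain one, so Algorithm 3 is Algorithm 2 with convex weights. If $\tau\ge1/2$, it is Algorithm 1 with $\Theta_n=0$ at plain indices and $\Theta_n=t_j/(1+t_j)$ at the others. Its error polynomials are
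$$p_n(z)=z^{\lceil n\tau\rceil}\prod_{j=1}^{n-\lceil n\tau\rceil}\frac{z+t_j}{1+t_j}.\tag{7}$$

**Lemma 5.** *For the polynomials (7), every nonempty compact $E\subset\mathbb C$ and every bounded operator $M$,*
$$\limsup_n\|p_n\|_E^{1/n}\le\max_Ee^{V-V(1)},\qquad \limsup_n\|p_n(M)\|^{1/n}\le\max_{\operatorname{sp}(M)}e^{V-V(1)}.$$

*Proof.* Let $z_n$ maximize $|p_n|$ on $E$. Pass to a subsequence that realizes the upper limit and along which $z_n\to z$. For $\delta>0$, put $L_\delta(x)=\log\max\{x,\delta\}$. Then
$$\frac1n\log|p_n(z_n)|\le\frac{\lceil n\tau\rceil}{n}L_\delta(|z_n|)+\frac1n\sum_{j\le n-\lceil n\tau\rceil}L_\delta\Big(\frac{|z_n+t_j|}{1+t_j}\Big).$$
By Weyl's theorem, the points $-t_j$ are equidistributed with respect to $\nu$. Since $L_\delta$ is Lipschitz, the right side tends to
$$\tau L_\delta(|z|)+(1-\tau)\int L_\delta\Big(\Big|\frac{z-\lambda}{1-\lambda}\Big|\Big)d\nu(\lambda).$$
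As $\delta\downarrow0$, this decreases to $V(z)-V(1)$ by (6). The first estimate follows.

If $E$ is the closed $\varepsilon$-neighbourhood of $\operatorname{sp}(M)$, the Cauchy integral formula gives $\|p_n(M)\|\le c_\varepsilon\|p_n\|_E$, with $c_\varepsilon$ independent of $n$. Apply the first estimate and let $\varepsilon\downarrow0$. □

## 4. Convergence analysis

Two properties of the error polynomials limit the speed: the multiple zero at the origin, and the absence of zeros outside $(-\infty,0]$. The next lemma gives a lower bound from each.

**Lemma 6.** *Let $p$ be a polynomial of degree at most $n$ with $p(1)=1$.*

**i.** *If $p$ vanishes to order at least $\tau n$ at $0$, then $\int\log|p|\,d\mu_1\ge-nV(1)$.*

**ii.** *Suppose that $V(u)=0$ for some $u\in(0,1)$. There is a probability measure $\mu$ on $J\cup\{u\}$, independent of $p$ and $n$, such that $\int\log|p|\,d\mu\ge-nV(1)$ whenever all zeros of $p$ lie in $(-\infty,0]$.*

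*Proof.* Part (i) follows from (4) with $a=1$, because $g\ge0$.

For (ii), put $\alpha=v(u)$, $\beta=v(1)$ and $c=g(1,0)/g(u,0)$. Thus $\sigma<\alpha<\beta<1$. We claim that
$$c\le\alpha/\beta\qquad\text{and}\qquad g(1,z)\ge c\,g(u,z)\quad\text{for all }z\le0.\tag{8}$$
If $-\sigma^2s<z\le0$, then $0<v(z)\le\sigma$ and
$$g(1,z)=\int_0^{v(z)}\frac{2\beta\,dx}{\beta^2-x^2},\qquad g(u,z)=\int_0^{v(z)}\frac{2\alpha\,dx}{\alpha^2-x^2}.$$
The ratio of the first integrand to the second equals $\alpha/\beta$ at $x=0$ and decreases in $x$. So the ratio of the integrals is at most $\alpha/\beta$ and decreases with the upper limit. Its least value is $c$, taken at $z=0$. For $z\in J$, both Green functions vanish. For $z<-s$, we have $v(z)>1$ and
$$g(1,z)=2\operatorname{artanh}\frac{\beta}{v(z)}\ge2\operatorname{artanh}\frac{\alpha}{v(z)}=g(u,z).$$
This proves (8).

By (3) and (8),
$$\frac{d\mu_1}{d\mu_u}=\frac{\beta(\alpha^2+\xi^2)}{\alpha(\beta^2+\xi^2)}\ge\frac\alpha\beta\ge c.$$
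Hence $\mu=\mu_1-c\mu_u+c\delta_u$ is a probability measure. Subtracting $c$ times (4) at $a=u$ from (4) at $a=1$, we obtain
$$\int\log|p|\,d\mu=-d\,\big[g(1,\infty)-c\,g(u,\infty)\big]+\sum_j\big[g(1,z_j)-c\,g(u,z_j)\big].$$
The sum is nonnegative by (8). By the choice of $c$, the first bracket equals $V(1)-cV(u)=V(1)$, which is positive because $V(1)>V(u)=0$. Since $d\le n$, the proof is complete. □

For $-s<u<1$, we define $Q=Q(s,u)$ in three cases.

- **(A)** If $u\ge s$, let $Q=u$.
- **(B)** If $s/8<u<s$, take $\sigma=\tau$ from Lemma 3(iv).
- **(C)** If $u\le s/8$, take $\tau=1/2$ and $\sigma=\sqrt{\max\{1/4,\,-u/s\}}$.

In cases (B) and (C) we have $s>0$, and we set
$$Q=e^{-V(1)}=\frac{1-\beta}{1+\beta}\left(\frac{\beta+\sigma}{\beta-\sigma}\right)^{\tau},\qquad \beta=\sqrt{\frac{1+\sigma^2s}{1+s}}.\tag{9}$$

**Theorem 1.** *Suppose that the numbers in Definition 1 satisfy $-s<u<1$. Then every system in $\mathcal A$ has a unique solution, and Algorithm 1 has the following properties.*

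**i.** *There is a sequence $\Theta_n\in[0,1)$, depending only on $s$ and $u$, such that*
$$\limsup_n\|y_n-y^*\|^{1/n}\le Q$$
*for every system in $\mathcal A$ and every $y_0$. The same bound holds for $x_n-x^*$.*

**ii.** *There are a system in $\mathcal A$ and a point $y_0\ne y^*$ such that*
$$\|y_n-y^*\|\ge Q^n\|y_0-y^*\|$$
*for all $n$ and all sequences $\Theta_n\in[0,1]$. In case (C), this holds for all real sequences $\Theta_n$.*

*Proof.* By Lemma 1, $\operatorname{sp}(M)\subset K$. Since $1\notin K$, the solution exists and is unique.

(i) In case (A), take $\Theta_n=0$. Then $p_n(z)=z^n$ and $K$ is the disc of radius $u$, so the spectral radius formula gives the bound.

In cases (B) and (C), use Algorithm 3. We check that $V\le0$ on $K$. If $u<-s/4$, then $K=J$. Otherwise $\sigma=\tau$, so $V\le0$ on $[-s,0]$. If in addition $u>0$, Lemma 3 gives $V(z)\le V(u)\le0$ for $|z|\le u$. Lemma 5 now gives the bound for $y_n$.

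The bound for $x_n$ follows from $x_{n+1}-x^*=(I-\rho_1A_1)(\omega_n-y^*)$. For later use, note that in all three cases $\Theta_0=0$ and
$$\limsup_n\|p_n\|_K^{1/n}\le Q.\tag{10}$$

(ii) There is a probability measure $\mu$ on $[-s,u]$ such that, for all weights under consideration,
$$\int\log|p_n|\,d\mu\ge n\log Q.\tag{11}$$
In case (A), take $\mu=\delta_u$. Here $0<u<1$, and $p_n(u)\ge u^n$ because the coefficients of $p_n$ are nonnegative and sum to $1$. In case (B), use Lemmas 4 and 6(ii). In case (C), we have $J\subset[-s,u]$, and we use Lemmas 4 and 6(i), which need no sign condition on the weights.

Choose Borel functions $a_i:[-s,u]\to[r_i,\eta_i]$ with
$$(1-\rho_1a_1(\lambda))(1-\rho_2a_2(\lambda))=\lambda.$$
For instance, join a minimizer and a maximizer of the product by a segment, and take the first point at which the product equals $\lambda$. Let $H=L^2(\mu)$, let $A_i$ be multiplication by $a_i$, and put $b_i=0$ and $y_0\equiv1$. Then $y^*=0$ and $y_n=p_n$. Jensen's inequality and (11) give
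$$\|y_n\|\ge\exp\int\log|p_n|\,d\mu\ge Q^n.\qquad\square$$

**Remark 1.** In cases (B) and (C), replacing $\mu$ by its Gauss quadrature with $N+1$ nodes gives the lower bound for all $n\le N$ in dimension $N+1$.

**Remark 2.** Strong monotonicity and Lipschitz continuity alone need not allow any gain. On $\mathbb R^2=\mathbb C$, let $T_1,T_2$ be multiplication by $r\pm i\sqrt{\eta^2-r^2}$, and let $\rho_1=\rho_2=\rho<2r/\eta^2$. Then $M=\theta I$, where $\theta=1-2\rho r+\rho^2\eta^2$ is the standard non-inertial contraction bound. By Lemma 4, $p_n(\theta)\ge\theta^n$ for all $\Theta_n\in[0,1]$.

We now turn to special cases and extensions.

**I.** For one operator, the step is a free parameter and can be optimized.

**Theorem 2.** *Let $r_2=\eta_2=0$, $r_1=r$ and $\eta_1=\eta$, where $0<r<\eta$. Put $k=r/\eta$. The minimum of $Q$ over all steps $\rho_1=\rho>0$ is attained at $\rho_*=9/(\eta+8r)$ and equals*
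$$q_*=\left(\frac{(1+2k)^{3/2}-3\sqrt3\,k}{(1+2k)^{3/2}+3\sqrt3\,k}\right)^{1/2}=1-3\sqrt3\,k+O(k^2).\tag{12}$$

*Proof.* Here $s=\rho\eta-1$ and $u=1-\rho r$. At $\rho_*$ these become $u_*=(1-k)/(1+8k)$ and $s_*=8u_*$. Hence $\sigma=\tau=1/2$ and $\beta^2=(1+2k)/3$. By (9),
$$Q^2=\frac{2\beta^3-3\beta^2+1}{2\beta^3+3\beta^2-1}=\frac{\beta^3-k}{\beta^3+k}=q_*^2.$$

Keep $J$ and $V$ as defined for $\rho_*$, so that $V(u_*)=0$. Let $p_n$ be the polynomials in (10) for another step $\rho=\theta\rho_*$. Put $\tilde p(z)=p_n(1-\theta(1-z))$. Then $\tilde p(1)=1$ and $\|\tilde p\|_{[-s_*,u_*]}=\|p_n\|_{[-s,u]}$.

If $\theta\le1$, all zeros of $\tilde p$ lie in $(-\infty,0]$. Lemma 6(ii) gives $\|\tilde p\|_{[-s_*,u_*]}\ge q_*^n$.

If $\theta>1$, replace the factor $(1-\theta(1-z))^{\lceil n/2\rceil}$ of $\tilde p$ by $z^{\lceil n/2\rceil}$. This preserves the degree and the value at $1$, and does not increase the modulus for $z\le0$. Lemma 6(i) gives $\|\tilde p\|_J\ge q_*^n$.

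In both cases, (10) implies $Q(s,u)\ge q_*$. □

The best non-inertial factor is $q_0=(1-k)/(1+k)$. Thus $\log q_*/\log q_0\to3\sqrt3/2$ as $k\to0$.

**II.** We next find the steps that can be used without lower spectral bounds. For $m\ge2$, let $v_m$ be the unique solution in $(1/m,1)$ of
$$m\operatorname{artanh}v=\operatorname{artanh}\frac1{mv},\qquad\text{and put}\qquad \Lambda_m=\frac{m^2-1}{m^2v_m^2-1}.$$
The addition formula for $\tanh$ gives $\Lambda_2=9$ and $\Lambda_3=10+6\sqrt3$. As $m\to\infty$, $mv_m$ tends to the positive root $c_0$ of $c_0\tanh c_0=1$. Hence $\Lambda_m\sim m^2/(c_0^2-1)$, where $1/(c_0^2-1)\approx2.277$.

**Theorem 3.** *Fix $m\ge2$, $\eta_1>0$, $\eta_2\ge0$ and the steps, and put $h_i=\rho_i\eta_i$. Consider all symmetric affine systems with $0\le A_i\le\eta_iI$ and $A_1+A_2$ boundedly invertible. The following statements about Algorithm 2 are equivalent.*

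(a) *Each system has a unique solution, and one sequence of convex weights gives R-linear convergence for all systems and initial points.*

(b) *Each system has a unique solution, and for each system and initial point some real weights give $\|y_n-y^*\|\to0$.*

(c) *$\max\{h_1,h_2\}<\Lambda_m$ and $h_1h_2<h_1+h_2$.*

*In particular, for Algorithm 1 and one operator the condition is $\rho_1\eta_1<9$.*

*Proof.* Take $\sigma=\tau=1/m$. Then $v(1)^2-\tau^2=(1-\tau^2)/(1+s)$, so by (5)
$$V(1)\ \text{has the sign of}\ \Lambda_m-1-s.\tag{13}$$

Clearly (a) implies (b). Assume (b), and suppose that $h_1h_2\ge h_1+h_2$. Then $h_1,h_2>1$ and $(h_1-1)(h_2-1)\ge1$. So there are scalars $A_i\in(0,\eta_i]$ with $M=1$. For $b_i=0$ the solution is not unique, a contradiction.

Suppose next that $h_1\ge\Lambda_m$. Take $s=\Lambda_m-1$, $H=L^2(\mu_1)$, $A_2=0$, $b_i=0$ and $y_0\equiv1$. Let $A_1$ be multiplication by $(1-\lambda)/\rho_1$, which lies in $[1/\rho_1,\eta_1]$ for $\lambda\in J$. Lemmas 4 and 6(i), Jensen's inequality and (13) give $\|y_n-y^*\|\ge e^{-nV(1)}=1$ for all real weights. This contradicts (b). The case $h_2\ge\Lambda_m$ is symmetric, so (c) holds.

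Assume (c), and choose $s>0$ with $\max h_i<1+s<\Lambda_m$. The product of $[1-h_1,1]$ and $[1-h_2,1]$ lies in $[-s,1]$. By Lemma 1,
$$\operatorname{sp}(M)\subset[-s,0]\cup\{|z|\le1\}.$$

Suppose that $1\in\operatorname{sp}(M)$. It is a boundary point, so $Me_j-e_j\to0$ for some unit vectors $e_j$. Put $d_j=\rho_1A_1e_j$ and $f_j=e_j-d_j$. Then $\rho_2A_2f_j+d_j\to0$. From $A_i^2\le\eta_iA_i$ we get
$$h_1\operatorname{Re}\langle d_j,e_j\rangle\ge\|d_j\|^2,\qquad -h_2\operatorname{Re}\langle d_j,f_j\rangle\ge\|d_j\|^2+o(1).$$
Multiplying by $h_2$ and $h_1$, respectively, and adding gives $(h_1+h_2-h_1h_2)\|d_j\|^2\le o(1)$. Hence $d_j\to0$ and $(A_1+A_2)e_j\to0$, which is impossible.

Thus $1\notin\operatorname{sp}(M)$, and there is a unique solution. By Lemma 3 and (13), $V\le0<V(1)$ on $[-s,0]$, and $V(z)<V(1)$ for $|z|\le1$, $z\ne1$. By compactness, $\max_{\operatorname{sp}(M)}e^{V-V(1)}<1$. Lemma 5 shows that Algorithm 3 converges R-linearly, which proves (a). □

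**III.** Finally, we allow constraints and nonlinear operators.

**Theorem 4.** *Let $(x^*,y^*)$ solve (1). Let $T_1$ and $T_2$ be Fréchet differentiable at $y^*$ and $x^*$, respectively, with self-adjoint derivatives satisfying $r_iI\le A_i\le\eta_iI$. Suppose that $-s<u$, $0\le u<1$ and $Q<q<1$. Assume one of the following:*

(a) *$T_2=0$, $r_2=\eta_2=0$, and $\Pi_C$ is Fréchet differentiable at $y^*-\rho_1T_1y^*$;*

(b) *$\Pi_C$ is Fréchet differentiable at $y^*-\rho_1T_1y^*$ and at $x^*-\rho_2T_2x^*$, and both derivatives are the same orthogonal projector.*

*Then there is a periodic sequence $\Theta_n\in[0,1)$, depending only on $s,u,q$, for which Algorithm 1 gives $\|x_n-x^*\|+\|y_n-y^*\|=O(q^n)$ whenever $y_0$ is sufficiently close to $y^*$.*

*Proof.* Let $P$ be the derivative of the projection, and put $X=I-\rho_1A_1$ and $Y=I-\rho_2A_2$. We first show that $\operatorname{sp}(S'(y^*))\subset K$.

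In case (a), $S=S_1$ and $S'(y^*)=PX$. The map $\Pi_C$ is nonexpansive and is the gradient of a convex function, so $P$ is self-adjoint and $0\le P\le I$. Since $u\ge0$, Lemma 1 gives the inclusion.

In case (b), $S'(y^*)=PYPX$ has the same nonzero spectrum as $(PYP)(PXP)$. Apply Lemma 1 on the range of $P$, and note that $0\in K$.

By (10), there is an $N$ with $\|p_N\|_K<q^N$. Repeat $\Theta_0,\dots,\Theta_{N-1}$ periodically. Since $\Theta_0=0$, we have $y_{(j+1)N}=G(y_{jN})$ for a fixed map $G$ with $G(y^*)=y^*$. By the chain rule, $G'(y^*)=p_N(S'(y^*))$, whose spectral radius is less than $q^N$. In a suitable equivalent norm, therefore, $\|G(y)-y^*\|\le q^N\|y-y^*\|$ near $y^*$.

The iterates within a period are finitely many functions of $y_{jN}$, each differentiable at $y^*$. Their errors are thus $O(\|y_{jN}-y^*\|)$, and the assertion follows. □

## 5. Numerical examples

The values in this section are evaluations of the formulas above. Table 1 compares (12) with the best non-inertial factor. Table 2 compares Theorem 3 with the limit for constant weights from [3].

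**Table 1.** Optimal factors for one symmetric affine operator.

| $\eta/r$ | $q_0$ | $q_*$ | $\log q_*/\log q_0$ |
|---|---|---|---|
| 10 | 0.8182 | 0.6583 | 2.08 |
| 100 | 0.9802 | 0.9508 | 2.52 |
| 1000 | 0.9980 | 0.9948 | 2.59 |

**Table 2.** Supremum of the admissible values of $\rho\eta$.

| Memory $m$ | Constant weights | Variable weights |
|---|---|---|
| 2 | 4 | 9 |
| 3 | 6.83 | 20.39 |
| 4 | 10.47 | 36.33 |

Short periods already pass the constant-weight limit. The weights $(0,4/5)$ give $p_2(z)=z(z+4)/5$. This has modulus less than $1$ on $(-5,1)$, so these weights allow $\rho\eta<6$.

The weights $(0,4/5,0,6/7)$ give
$$p_4(z)=\frac{z^2(z+4)(z+6)}{35}.$$
Its nonzero critical points are $-(15\pm\sqrt{33})/4$, with critical values of about $-0.742$ and $0.951$. Also $p_4(-6.3)\approx0.782$. Thus $|p_4|<1$ on $[-6.3,1)$, and these weights allow $\rho\eta\le7.3$.

## 6. Conclusion

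For unconstrained symmetric affine systems, we have determined the best worst-case performance of the inertial term of [7] with fixed steps and no relaxation. It gives no gain when the positive multipliers dominate. For one operator, it raises the step limit from $2/\eta$ to $9/\eta$, and its optimal speed-up tends to $3\sqrt3/2$ as the condition number grows. For constrained or nonlinear problems our result is only local. The global step limit for such problems, and the exact factor for convex weights with memory $m>2$, are not settled here.
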